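\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ip}{I_{\mathrm{peak}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\title[Steering distributions with bounded controls]{Steering Distributions with Bounded Open-Loop Controls: Planar Systems and SIR Epidemics with Vanishing Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask which distributions a bounded open-loop control can approach from every nonatomic initial distribution, when the horizon is free and the noise tends to zero. We treat analytic planar systems with a globally attracting, locally controllable focus, under a Lie algebra condition. If no controlled loop through the focus is unstable, only point masses can be approached. If some loop is a saddle, every distribution on a fixed arc can be approached, and a single control can send nearly all initial states close to individually prescribed points of the arc. If, in addition, some loop expands area, the arc can be replaced by an open set. For the SIR model and parameter values of Parkinson and Roy, switching a lockdown on and off approximates every distribution of prevalence on $[10^{-11},\Ip]$, where $\Ip$ is the uncontrolled peak. The upper endpoint is sharp. No joint density of susceptibles and infecteds can be approached from every initial distribution in that model, but in an explicit variant with saturating treatment, every distribution on an open set can.
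\end{abstract}

\maketitle

\section{Introduction}

Interventions against an infectious disease are usually scheduled without exact knowledge of the state of the epidemic. Parkinson and Roy \cite{PR} account for this by controlling the Fokker-Planck equation of a stochastic susceptible-infected-recovered (SIR) model, in the tradition of \cite{AB}. Their controls are bounded and depend only on time, and their purpose is to move the distribution of states toward a desirable one. They study existence, characterization and computation of optimal controls, and in \cite{PR2} they turn to feedback. Here we address a question which underlies this program: toward which distributions can one steer at all?

Without noise, this is a controllability problem for the Liouville equation, of the kind posed by Brockett \cite{Br}. Strong positive answers are known for ensembles of points and groups of diffeomorphisms \cite{AS,AK} and for neural differential equations \cite{LLS,RZ}. These rely on flows which can be reversed, or on controls large enough to overpower the drift. An epidemic model offers neither. Its controls are bounded, every one of them contracts area in logarithmic coordinates, and all possible epidemics receive the same intervention. One might expect that such a control can move a distribution and concentrate it, but has little say in its shape.

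We show that this expectation is wrong. Theorem~\ref{thm:main} concerns analytic control-affine systems in the plane which have a globally attracting, locally controllable focus and a Lie algebra of dimension greater than eight. Call a control a loop if it carries the focus back to itself. If no loop is linearly unstable, then only point masses can be approached from every initial distribution. If a single loop is a saddle, then every measurable map into a certain arc is a limit in measure of the maps generated by controls. If some loop also expands area, the same holds for maps into an open set. We know of no earlier criterion of this kind for bounded controls and a dissipative drift.

For the SIR model, the theorem has three consequences. First, when births and deaths are slow enough, arbitrarily mild restrictions on contacts suffice to approach every distribution on an arc. Second, for the parameter values of \cite{PR}, every distribution of prevalence between $10^{-11}$ and the uncontrolled peak can be approached from every initial density, and the upper endpoint cannot be raised. Third, area contraction prevents control of the joint density of $(S,I)$, but this obstruction disappears in an explicit variant with limited treatment capacity. All positive results are approximate and have a free horizon. They hold without noise, and for noise below a level which depends on the initial distribution, the target and the tolerance.

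The proof shrinks the distribution to a microscopic scale, rearranges it there, and magnifies the result. Several ingredients come from dynamical systems. Rescaling near a homoclinic tangency to obtain H\'enon maps, and composing such maps to obtain universal dynamics, are ideas of Gonchenko, Shilnikov and Turaev \cite{GTS,Tu}. There one perturbs the map freely, whereas we must work within a fixed control system. Inserting rotations to produce homotheties follows \cite{BDP}. The generation of shears is in the spirit of \cite{An}, and our sorting step resembles those in \cite{LLS,RZ}. It is also well known that periodic forcing can produce subharmonics and chaos in the SIR model \cite{Sm,BRR}.

Section~\ref{sec:model} fixes the model and the notions of reachability. Section~\ref{sec:analysis} proves the general theorem, and section~\ref{sec:results} applies it to three epidemic scenarios. Section~\ref{sec:conclusion} discusses limitations and open questions.

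\section{The controlled SIR model and reachable distributions}\label{sec:model}

Let $x=(S,I)\in Q=(0,\infty)^2$. The control $u=(\alpha,v,\eta)$ describes contact restrictions, vaccination and treatment. It takes values in $R_U=[0,\alpha_{\max}]\times[0,v_{\max}]\times[0,\eta_{\max}]$, where $0<\alpha_{\max}\le1$. As in the simulations of \cite{PR}, the birth rate equals the death rate $\delta>0$. The drift $F(x,u)$ is given by
\begin{equation}\label{eq:SIR}
\dot S=\delta-kSI-(\delta+v)S,\qquad \dot I=kSI-(g+\eta)I,
\qquad k=(1-\alpha)\beta,\quad g=\gamma+\delta .
\end{equation}
The values used in \cite{PR} are
\begin{equation}\label{eq:par}
\beta=3,\quad\gamma=1,\quad\delta=0.01,\quad\alpha_{\max}=0.85,\quad v_{\max}=0.1,\quad\eta_{\max}=0.25 .
\end{equation}

Until section~\ref{sec:results}, we allow any open set $Q\subset\R^2$, any compact box $R_U$, and any drift which is real analytic in $x$ and affine in $u$. We assume that solutions starting in $Q$ remain there for all positive times. The stochastic model and its Fokker-Planck equation are
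\begin{equation}\label{eq:FP}
dX=F(X,u)\,dt+\eps\sigma(X,u)\,dW,\qquad
\partial_tf+\nabla\cdot(Ff)=\frac{\eps^2}{2}\sum_{i,j}\partial_i\partial_j\big((\sigma\sigma^T)_{ij}f\big).
\end{equation}
Here $\sigma$ is continuous and locally Lipschitz in $x$, uniformly in $u$, and $X_0$ is independent of $W$. We assume that $X$ stays in $Q$. The noise may be degenerate.

A \emph{control} is a measurable function $u:[0,T]\to R_U$, with $T$ arbitrary. Its \emph{transfer map} $\phi:Q\to Q$ sends $x(0)$ to $x(T)$ along $\dot x=F(x,u)$. Transfer maps are analytic orientation-preserving embeddings, and they are closed under composition. When $\eps=0$, an initial law $\mu_0$ evolves to $\phi_\#\mu_0$. Since $F$ is affine in $u$, weak-$*$ convergence of controls on $[0,T]$ implies locally uniform convergence of transfer maps.

We call a probability measure $\nu$ on $Q$ \emph{universally reachable} if, for every nonatomic probability measure $\mu_0$ on $Q$, there are transfer maps with $(\phi_n)_\#\mu_0\to\nu$ weakly. We call a set $\Gamma\subset Q$ \emph{assignable} if, for every probability measure $\mu_0$ on $Q$ and every Borel map $\Psi:Q\to\Gamma$, there are transfer maps with $\phi_n\to\Psi$ in $\mu_0$-measure. Thus the policy-maker may name a different outcome in $\Gamma$ for each initial state, and approximately realize these outcomes without learning which state is the true one.

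A nonatomic law can be mapped onto any other law by a Borel map. Hence every law on an assignable set is universally reachable. The same is true of joint laws at several times, and with small noise.

\begin{proposition}\label{prop:noise}
Let $\Gamma$ be a compact assignable set, let $\nu$ be a probability measure on $\Gamma^m$, and let $X_0$ have a density. For every $\rho>0$ there are times $t_1<\dots<t_m$, a control with finitely many switches between vertices of $R_U$, and $\eps_0>0$, such that for $0\le\eps\le\eps_0$ the law of $(X_{t_1},\dots,X_{t_m})$ is within Prokhorov distance $\rho$ of $\nu$.
\end{proposition}

\begin{proof}
Choose Borel maps $\Psi_i:Q\to\Gamma$ such that $(\Psi_1(X_0),\dots,\Psi_m(X_0))$ has law $\nu$. Suppose that the control has been built up to time $t_{i-1}$. Extend it arbitrarily for one unit of time, and let $\phi$ be the resulting transfer map. Apply assignability to the law of $\phi(X_0)$ and the map $\Psi_i\circ\phi^{-1}$. Inductively, for $\eps=0$, each $X_{t_i}$ is as close in probability to $\Psi_i(X_0)$ as we wish. Controls with finitely many switches between vertices are weak-$*$ dense, so we may use one of these. Finally, for this fixed control, the solution of \eqref{eq:FP} converges in probability to the noise-free solution as $\eps\to0$. This follows from the inequalities of Doob and Gr\"onwall after stopping on exit from a compact set.
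\end{proof}

\begin{lemma}\label{lem:transport}
Let $\Gamma$ be assignable and $\Gamma'\subset Q$. If there are transfer maps with $\operatorname{dist}(p,\phi_n(\Gamma))\to0$ for each $p\in\Gamma'$, then $\Gamma'$ is assignable.
\end{lemma}

\begin{proof}
It suffices to approximate maps $\Psi$ with finitely many values $p_i\in\Gamma'$. Fix $n$ and points $x_i\in\Gamma$ with $\phi_n(x_i)$ close to $p_i$. Approximate the map equal to $x_i$ on $\Psi^{-1}(p_i)$, and then apply the continuous map $\phi_n$.
\end{proof}

\section{Analysis of the reachability problem}\label{sec:analysis}

We make two assumptions.
\begin{itemize}
\item[(H1)] For some $u_*\in R_U$, the field $F_*=F(\cdot,u_*)$ has an equilibrium $x_*\in Q$ which attracts all of $Q$. Its eigenvalues are $-a\pm i\omega$ with $a,\omega>0$.
\item[(H2)] There is $\xi$ with $u_*\pm\xi\in R_U$ such that $B=F(\cdot,u_*+\xi)-F_*$ does not vanish at $x_*$, and the Lie algebra generated by $F_*$ and $B$ has dimension greater than eight.
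\end{itemize}
The dimension condition excludes systems which are projective, and in particular those which are affine, in suitable coordinates. A \emph{loop} is a transfer map which fixes $x_*$. Its \emph{multipliers} are the eigenvalues of its derivative at $x_*$. It is a \emph{saddle} if one multiplier has modulus greater than one and the other has modulus less than one.

\begin{theorem}\label{thm:main}
Assume \emph{(H1)} and \emph{(H2)}.
\begin{itemize}
\item[(a)] If no loop has a multiplier of modulus greater than one, then every universally reachable law is a point mass.
\item[(b)] If some loop is a saddle, then there is an assignable regular analytic arc through $x_*$. Moreover, a law is universally reachable if and only if its support is assignable.
\item[(c)] If some loop is a saddle and some loop has Jacobian determinant greater than one at $x_*$, then a neighborhood of $x_*$ is assignable.
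\end{itemize}
\end{theorem}

If all loops have determinant less than one at $x_*$, exactly one of (a) and (b) applies. In case (b), the only restriction on a target is where it lives, and its probabilities can be chosen freely. We prove the theorem through a sequence of lemmas. The proofs of lemmas~\ref{lem:tangency} and \ref{lem:shears} are in the appendix.

The eigenvalues in (H1) are nonresonant and lie in the Poincar\'e domain. By Poincar\'e's theorem \cite[Ch.~5]{Ar}, an analytic change of variables $h$ near $x_*$ turns $F_*$ into $\dot z=\kappa z$, where $\kappa=-a+i\omega$. The formula $h(x(0))=e^{-\kappa t}h(x(t))$, along solutions of $\dot x=F_*(x)$, extends $h$ to an analytic embedding of $Q$. We may therefore assume that
\[
Q\subset\C=\R^2,\qquad x_*=0,\qquad F_*(z)=\kappa z .
\]
Using $u_*$ for time $s$ gives the loop $z\mapsto e^{\kappa s}z$, which we call a \emph{rest}. A rest of length $T_0=2\pi/\omega$ is multiplication by $\theta=e^{-aT_0}\in(0,1)$.

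Since $\kappa$ is not real and $B(0)\ne0$, the linearized system $\dot z=\kappa z+w(t)B(0)$ is controllable. Choose bounded real inputs $w_c$ on $[0,T_0]$, real-linear in $c\in\C$, which steer it from $0$ to $\theta c$. For small $c$ the control $u_*+w_c\xi$ is admissible. Its transfer map depends smoothly on $(c,z)$ and satisfies
\begin{equation}\label{eq:E}
E_c(z)=\theta(z+c)+O(|z|^2+|c|^2).
\end{equation}
By the implicit function theorem, every $z$ near $0$ satisfies $z=E_c(0)$ and $E_{c'}(z)=0$ for some $c,c'=O(|z|)$.

\begin{lemma}\label{lem:rigid}
Suppose that no loop has a multiplier of modulus greater than one. For distinct $p,p'\in Q$ there are neighborhoods $U$, $V$, $V'$ of $0$, $p$, $p'$ such that no image of $U$ under a transfer map meets both $V$ and $V'$.
\end{lemma}

\begin{proof}
Let $M$ be the derivative of a loop. By the polar decomposition, there is $s\in[0,T_0]$ for which $e^{\kappa s}M$ is symmetric and positive. This matrix has the eigenvalue $e^{-as}\|M\|$, so $\|M\|\le1/\theta$.

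Choose $\rho<|p-p'|/3$ so that the closed disc $K$ of radius $2\rho$ about $p$ lies in $Q$. Let $z$ be near $0$ and let $\phi$ be a transfer map with $\phi(z)\in K$. Precede $\phi$ by a map $E_c$ sending $0$ to $z$. Follow it by a rest of fixed length and a map $E_{c'}$ which together send $\phi(z)$ to $0$. The result is a loop, and the added maps have uniformly bounded inverse derivatives at the points concerned. Hence $\|D\phi(z)\|\le C$, with $C$ independent of $\phi$ and $z$.

Let $U$ be a small disc about $0$ of diameter less than $\rho/C$. Let $V,V'$ be the open discs of radius $\rho$ about $p,p'$. If $\phi(U)$ meets $V$, then integrating the bound along segments shows that $\phi(U)\subset K$, and $K$ is disjoint from $V'$.
\end{proof}

For the remaining lemmas of this section, we assume that some loop is a saddle. We first show that a small picture can be shrunk to any prescribed, sufficiently smaller size without distortion.

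\begin{lemma}\label{lem:scale}
There is $c_1>0$ with the following property. If $r_j\to0$ and $0<r_j'\le c_1r_j$, then there are loops $\psi_j$ with $\psi_j(r_jy)/r_j'\to y$ locally uniformly on $\R^2$.
\end{lemma}

\begin{proof}
A saddle followed by a suitable rest has a symmetric positive derivative $M$ with eigenvalues $m_1\ne m_2$. For $\omega s,\omega s'\in(0,\pi/2)$, a direct computation shows that $e^{\kappa s'}Me^{\kappa s}M$ has trace zero exactly when
\[
\tan(\omega s)\tan(\omega s')=\frac{m_1^2+m_2^2}{2m_1m_2}.
\]
By the Cayley--Hamilton theorem, its fourth power is then $(m_1m_2)^4e^{-4a(s+s')}\mathrm{Id}$. The right side of the display exceeds one, so $s+s'$ is not constant on this curve.

We thus have a compact continuous family of loops with derivatives $c\,\mathrm{Id}$, where $c$ covers a nondegenerate interval of positive numbers. After raising these loops to a fixed power, the interval contains $[\theta c_1,c_1]$ for some $c_1$. Write $r_j'/r_j=\theta^{n_j}b_j$ with $b_j\in[\theta c_1,c_1]$ and integers $n_j\ge0$. Let $\psi_j$ be the loop with derivative $b_j\mathrm{Id}$, followed by a rest of length $n_jT_0$. Second derivatives are uniformly bounded near $0$ in the compact family, and rests are linear. Hence $\psi_j(r_jy)/r_j'=y+O(r_j|y|^2)$.
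\end{proof}

Let $\G$ be the set of maps $\R^2\to\R^2$ which are locally uniform limits of maps
\[
y\mapsto\phi_j(r_jy)/r_j',
\]
where the $\phi_j$ are transfer maps and $r_j,r_j'$ are positive and tend to zero. These are the rearrangements which the control can perform at microscopic scale.

\begin{lemma}\label{lem:affine}
The set $\G$ is closed under locally uniform limits and under composition. It contains every affine map with nonnegative determinant.
\end{lemma}

\begin{proof}
Closedness follows by a diagonal argument. Let two elements be given by $(\phi_j,r_j,r_j')$ and $(\tilde\phi_i,s_i,s_i')$. Choose $i(j)\to\infty$ with $s_{i(j)}\le c_1r_j'$, and use lemma~\ref{lem:scale} to pass from scale $r_j'$ to scale $s_{i(j)}$ between $\phi_j$ and $\tilde\phi_{i(j)}$. This gives the composition.

Every positive multiple of the derivative of a loop is in $\G$. So $\G$ contains all rotations and dilations. By the singular value decomposition of a saddle, it also contains $D=\operatorname{diag}(d,1/d)$ for some $d>1$. As $O$ ranges over the rotations, $\|DOD\|$ takes every value in $[1,d^2]$. Hence $\G$ contains $\operatorname{diag}(t,1/t)$ for $t\in[1,d^2]$, and by taking powers, for all $t\ge1$. This gives all matrices of positive determinant, and singular matrices are limits of these. Finally, \eqref{eq:E} gives $E_{rc}(ry)/(\theta r)\to y+c$ as $r\to0$.
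\end{proof}

Smooth maps become affine at small scales, so the main difficulty is to find a nonlinear element of $\G$. We will stretch a small square into a needle whose width is the square of its length. At that aspect ratio, the curvature created by a fixed loop has an effect of order one.

Let $P$ be a saddle. After squaring it, we may assume that its multipliers satisfy $\lambda>1>\lambda'>0$.

\begin{lemma}\label{lem:tangency}
There is a loop $Z$ which maps the local unstable manifold of $P$ to a curve having a nondegenerate quadratic tangency at $0$ with the local stable manifold of $P$.
\end{lemma}

A \emph{shear} is a map $y\mapsto y+\varphi(\ell(y))e$, where $\varphi$ is continuous and $\ell$ is a linear form with $\ell(e)=0$. We call it \emph{quadratic} if $\varphi(t)$ is a multiple of $t^2$.

\begin{lemma}\label{lem:henon}
The set $\G$ contains every quadratic shear.
\end{lemma}

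\begin{proof}
A smooth local change of coordinates fixing $0$ conjugates $\G$ by its derivative at $0$. This does not affect the assertion or lemma~\ref{lem:affine}. So we may take the unstable and stable manifolds of $P$ as the first and second coordinate axes. Then
\[
P(x)=\big(\lambda x_1(1+O(|x|)),\ \lambda'x_2(1+O(|x|))\big).
\]
If $\rho=\lambda^n|x_1|+|x_2|$ is small, induction on $j\le n$ gives $|P^j(x)|\le2(\lambda^j|x_1|+\lambda'^j|x_2|)$. These bounds sum to $O(\rho)$. Therefore, uniformly in $n$,
\begin{equation}\label{eq:Pn}
P^n(x)=\big(\lambda^nx_1(1+O(\rho)),\ \lambda'^nx_2(1+O(\rho))\big).
\end{equation}
The loop of lemma~\ref{lem:tangency} has the form
\[
Z(x)=\big(a_1x_2+a_2x_1^2+O(|x_1|^3+|x_1x_2|+x_2^2),\ a_3x_1+O(|x_2|+x_1^2)\big),
\]
where $a_2\ne0$ and $-a_1a_3=\det DZ(0)>0$.

Set $L=(\lambda'/\lambda)^n$, $r=\lambda^{-n}L$ and $r'=\lambda'^nL$. All three tend to zero as $n\to\infty$, and $\lambda'^nr=L^2$ and $\lambda^nL^2=r'$. Using \eqref{eq:Pn} twice, we find, locally uniformly in $y$, that
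\begin{align*}
P^n(ry)&=\big(L(y_1+o(1)),\ L^2(y_2+o(1))\big),\\
ZP^n(ry)&=\big(L^2(a_1y_2+a_2y_1^2+o(1)),\ L(a_3y_1+o(1))\big),\\
P^nZP^n(ry)&=r'\big(a_1y_2+a_2y_1^2+o(1),\ a_3y_1+o(1)\big).
\end{align*}
Thus $(a_1y_2+a_2y_1^2,a_3y_1)$ belongs to $\G$. Composing with a linear map of positive determinant gives $(y_1,y_2+(a_2/a_1)y_1^2)$. Conjugating by rotations and dilations gives every nontrivial quadratic shear; in particular, conjugation by $-\mathrm{Id}$ changes the sign of the coefficient.
\end{proof}

\begin{lemma}\label{lem:shears}
The set $\G$ contains every shear.
\end{lemma}

\begin{lemma}\label{lem:sort}
For every probability measure $\mu$ on $\R^2$, every Borel map $\Psi:\R^2\to\R^2$ is a limit in $\mu$-measure of elements of $\G$.
\end{lemma}

\begin{proof}
By Lusin's theorem we may assume that $\Psi$ is continuous. Fix $\rho>0$. Take a fine grid of $\mu$-null lines in a large square, and remove thin strips around them. This gives disjoint compact intervals $A_i$ and disjoint compact intervals $B_j$ such that the rectangles $A_i\times B_j$ carry mass at least $1-\rho$, and $\Psi$ is within $\rho$ of a constant $(p_{ij},q_{ij})$ on each. We may take the $p_{ij}$ distinct.

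Choose $M$ so large that the intervals $B_j+Mi$ are pairwise disjoint. Choose continuous functions with $\varphi_1=Mi$ on $A_i$, $\varphi_2=p_{ij}$ on $B_j+Mi$, and $\varphi_3(p_{ij})=q_{ij}$. For $y\in A_i\times B_j$ and $s=y_2+\varphi_1(y_1)$, three shears and two projections give
\[
y\mapsto(y_1,s)\mapsto(0,s)\mapsto(\varphi_2(s),s)\mapsto(p_{ij},0)\mapsto(p_{ij},q_{ij}).
\]
Their composition lies in $\G$ by lemmas~\ref{lem:affine} and \ref{lem:shears}.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:main}]
For (a), suppose that the support of $\nu$ contains distinct points $p,p'$. By lemma~\ref{lem:rigid}, $\nu$ cannot be approached from a density supported in $U$.

For (b) and (c), we choose a loop $R$ which will magnify the microscopic picture. In case (b), take $R=P$. In case (c), take a power of an area-expanding loop whose derivative $M$ satisfies $\theta^2\det M>1$. The trace of $e^{\kappa s}M$ vanishes for some $s\in[0,T_0]$. Let $R$ be the fourth power of the corresponding loop. Its derivative is a multiple of the identity by a factor greater than one.

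In both cases let $\Lambda>1$ be the largest multiplier of $R$. Extend $R$ holomorphically to a neighborhood of $0$ in $\C^2$. In a norm adapted to its eigenvectors, $|R(x)|\le\Lambda|x|(1+C|x|)$. By induction there is $s_0>0$ such that
\[
|R^j(\Lambda^{-n}y)|\le2\Lambda^{j-n}|y|\qquad(|y|<s_0,\ 0\le j\le n).
\]
By Montel's theorem, a subsequence of the maps $y\mapsto R^n(\Lambda^{-n}y)$ converges locally uniformly on this ball to an analytic map $\chi$ with $\chi(0)=0$. In case (b), $D\chi(0)$ is a projection onto the unstable eigenline. In case (c), it is the identity. Hence $\chi$ embeds a small set $\Sigma$ centered at $0$, where $\Sigma$ is a closed real segment in case (b) and a closed real disc in case (c).

Let $H\in\G$ be given by $(\phi_i,r_i,r_i')$. Perform the following five operations.
\begin{enumerate}
\item Rest for time $jT_0$, which sends $z$ to $\theta^jz$.
\item Use lemma~\ref{lem:scale} to pass from scale $\theta^j$ to a scale $r_i\le c_1\theta^j$.
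\item Apply $\phi_i$.
\item Use lemma~\ref{lem:scale} to pass from scale $r_i'$ to a scale $\Lambda^{-n}\le c_1r_i'$, with $n$ in the subsequence above.
\item Apply $R^n$.
\end{enumerate}
As $j\to\infty$, the resulting transfer maps converge to $\chi(H(z))$ at every $z\in Q$ with $|H(z)|<s_0$. Given $\mu_0$ and a Borel map $\Psi:Q\to\chi(\Sigma)$, use lemma~\ref{lem:sort} to choose $H$ close in measure to $(\chi|_\Sigma)^{-1}\circ\Psi$. This proves that $\chi(\Sigma)$ is assignable.

It remains to prove the equivalence in (b). We have seen that a law with assignable support is universally reachable. Conversely, let $\nu$ be universally reachable, and take a nonatomic law $\mu_0$ on the assignable arc $\Gamma$. If $(\phi_n)_\#\mu_0\to\nu$, then $\operatorname{dist}(p,\phi_n(\Gamma))\to0$ for every $p$ in the support of $\nu$. Lemma~\ref{lem:transport} completes the proof.
\end{proof}

\section{Results for the SIR model}\label{sec:results}

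We return to \eqref{eq:SIR}. Throughout this section, either the parameters are \eqref{eq:par}, or $\beta>\gamma>0$ and the control bounds are fixed and $\delta$ is sufficiently small. We write $N=S+I$.

Along any solution, $\nabla\cdot F=\dot S/S+\dot I/I-\delta/S$. Therefore every transfer map satisfies
\begin{equation}\label{eq:det}
\det D\phi=\frac{S(T)I(T)}{S(0)I(0)}\exp\Big(-\int_0^T\frac{\delta}{S}\,dt\Big).
\end{equation}
In particular, a loop with a multiplier of modulus greater than one is a saddle.

\begin{lemma}\label{lem:hyp}
Let $u_*$ satisfy $0<\alpha<\alpha_{\max}$, $v<\gamma$ and $\eta=0$. Suppose that it has an equilibrium $(S_*,I_*)\in Q$ with $(\delta/S_*)^2<4kgI_*$. Then \emph{(H1)} and \emph{(H2)} hold, with $\xi$ in the direction of $\alpha$.
\end{lemma}

\begin{proof}
The Jacobian has trace $-\delta/S_*$ and determinant $kgI_*$, so the equilibrium is a stable focus. The classical Lyapunov function $S-S_*\ln S+I-I_*\ln I$ (see \cite{KW}) has derivative $-\delta(S-S_*)^2/(SS_*)$. LaSalle's principle gives global attraction.

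The field $B$ is a nonzero multiple of $B_0=SI(\partial_I-\partial_S)$, which is $(N-I)I\partial_I$ in the coordinates $(N,I)$. We have $B_0N=0$ and $F_*N=\delta-(\delta+v)N-(\gamma-v)I$. Hence, for $j\ge1$,
\[
(\operatorname{ad}_{B_0}^jF_*)N=B_0^j(F_*N)=-(\gamma-v)B_0^jI .
\]
This polynomial has degree $j+1$ in $I$, so the Lie algebra is infinite dimensional.
\end{proof}

When $v=0$ and $k>g$, we have $S_*=g/k$ and $kgI_*=\delta(k-g)$. The focus condition thus holds for each fixed $k>\gamma$ when $\delta$ is small, and for $k=2.02$ under \eqref{eq:par}.

For $u=0$, the disease-free state $(1,0)$ has eigenvalues $-\delta$ and $r_+=\beta-g>0$. Its unstable manifold carries a unique solution with $I(t)\sim e^{r_+t}$ as $t\to-\infty$. We write this solution as $\Xi(y)$, where $y=r_+t$, and call it the \emph{outbreak curve}. It describes an uncontrolled epidemic in a fully susceptible population, and it satisfies $N<1$.

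We record some estimates. Take $S_2=1/2$ under \eqref{eq:par}, and otherwise fix $S_2\in(\gamma/\beta,1)$. Put $r_2=\beta S_2-g$ and $A=\beta S_2/r_2$. As long as $S\ge S_2$, we have $\dot I\ge r_2I$ and $-\dot S\le\beta SI\le A\dot I$. Hence $S$ first reaches $S_2$ at a finite parameter $y_2$, and for $y\le y_2$,
\begin{equation}\label{eq:early}
I\le1-S\le AI,\qquad 0\le y-\ln I=\beta\int_{-\infty}^t(1-S)\,ds\le\frac{\beta A}{r_2}I .
\end{equation}
The inequality $\ln I\le y$ holds on the whole curve. After $y_2$, and until $S=g/\beta$, the prevalence keeps increasing and $-\dot S\ge g(1-S_2)/A-\delta>0$. Thus $I$ rises to a first peak $\Ip$ at a parameter
\begin{equation}\label{eq:peak}
y_p\le y_2+\frac{r_+(S_2-g/\beta)}{g(1-S_2)/A-\delta}.
\end{equation}

We begin with what cannot be done, even using all three controls.

\begin{theorem}\label{thm:no}
There is an initial density for which $I(t)\le\Ip$ almost surely, for all times and all controls, when $\eps=0$. The support of every universally reachable law has area zero and lies in $\{I\le\Ip\}$.
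\end{theorem}

\begin{proof}
On the outbreak curve, $\ddot S=-(\delta+\beta I)\dot S-\beta S\dot I$ and $\ddot N=-\delta\dot N-\gamma\dot I$. Integrating from $-\infty$ gives $\dot S<0$ and $\dot N<0$ for $y\le y_p$. This part of the curve is therefore a graph $I=\Theta(S)$ over $[g/\beta,1)$, with $-1<\Theta'\le0$. Extend $\Theta$ to a $C^1$ function by the constant $\Ip$ for $S\le g/\beta$. On the curved part of the graph, any control gives
\[
\frac{d}{dt}\big(I-\Theta(S)\big)=-\alpha\beta SI(1+\Theta')+vS\Theta'-\eta I\le0 .
\]
On the flat part, $\dot I\le0$. By Nagumo's criterion, the region $\{S<1,\ I\le\Theta(S)\}$ is forward invariant. Any density supported there proves the assertions about $\Ip$.

Now let $\nu$ be universally reachable. There is $c>0$ such that all solutions starting in $\{N\le1\}$ lie in the compact set $K=\{S\ge c,\ I\ge0,\ N\le1\}$ from time $1$ onward. Fix $T$, and evolve a density on $\{N\le1\}$ for time $T+1$ under any control. Since $\nu$ can be approached from the resulting law, it is a weak limit of laws supported in sets $\phi_n(K)$, where each $\phi_n$ has duration exactly $T$. A subsequence of the corresponding controls converges weak-$*$. Hence the support of $\nu$ lies in $\phi(K)$ for one control of duration $T$.

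Points of $K$ with $I\le e^{-(\beta+1)T}$ end in $\{I\le e^{-T}\}$. At the other points, \eqref{eq:det} gives $\det D\phi\le e^{-\delta T}/(cI)$. So $\phi(K)$ has area at most $e^{-T}+(\beta+1)Te^{-\delta T}/c$, which tends to zero as $T\to\infty$.
\end{proof}

We now consider three scenarios. In the first two we restrict the control box to $v=\eta=0$, so the controls of proposition~\ref{prop:noise} simply switch a lockdown on and off.

\medskip\noindent{\bf Scenario 1.} The policy-maker can impose only mild restrictions. The saddle comes from parametric resonance.

\begin{theorem}\label{thm:mild}
Fix $\beta>\gamma>0$ and any $\alpha_{\max}\in(0,1]$. For all sufficiently small $\delta$, there is a regular analytic arc which is assignable using $\alpha$ alone.
\end{theorem}

\begin{proof}
Fix $k_0$ with $\max\{\gamma,(1-\alpha_{\max})\beta\}<k_0<\beta$. Let $(S_0,I_0)$ be its endemic equilibrium, and put $\omega_0^2=k_0gI_0=\delta(k_0-g)$. Fix a small $\rho>0$. The Mathieu equation
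\begin{equation}\label{eq:mathieu}
\zeta''+(1+\rho\cos2s)\zeta=0
\end{equation}
then lies in its first instability region, so it has a Floquet multiplier of modulus greater than one \cite{MW}.

Let $\bar I=I_0(1+\rho\cos2\omega_0t)$, and let $\bar N$ be the periodic solution of $\dot N=\delta(1-N)-\gamma\bar I$. Define
\[
\bar S=\bar N-\bar I=S_0+O(\sqrt\delta),\qquad
\bar k=\frac{g+\dot{\bar I}/\bar I}{\bar S}=k_0+O(\sqrt\delta).
\]
For small $\delta$, the function $\bar k$ is an admissible transmission rate, and $(\bar S,\bar I)$ is a periodic solution of \eqref{eq:SIR}. The variations $(\zeta_1,\zeta_2)$ of $(\ln S,\ln I)$ along it satisfy
\[
\dot\zeta_1=-(\delta/\bar S)\zeta_1-\bar k\bar I\zeta_2,\qquad \dot\zeta_2=\bar k\bar S\zeta_1 .
\]
In the time $s=\omega_0t$ and the variables $(\zeta_2,g\zeta_1/\omega_0)$, the coefficients converge uniformly to those of \eqref{eq:mathieu} as $\delta\to0$. Hence the periodic solution has a multiplier of modulus greater than one.

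At a time when $\dot{\bar N}=0$, the state is an equilibrium for the constant rate $k=g/\bar S=k_0+O(\sqrt\delta)$. Take this state as $x_*$. Lemma~\ref{lem:hyp} applies, and one period of the control is a saddle by \eqref{eq:det}. Theorem~\ref{thm:main}(b) gives the arc.
\end{proof}

\medskip\noindent{\bf Scenario 2.} The restrictions are strong enough to make the disease decline. We can then locate an assignable arc which covers almost the whole range of prevalence allowed by theorem~\ref{thm:no}.

\begin{theorem}\label{thm:strong}
Under \eqref{eq:par}, the arc of the outbreak curve on which $I$ first rises from $10^{-11}$ to $\Ip$ is assignable using $\alpha$ alone. For fixed parameters with $(1-\alpha_{\max})\beta<\gamma<\beta$, there is $c>0$ such that the same holds for all sufficiently small $\delta$, with $e^{-c/\delta}$ in place of $10^{-11}$.
\end{theorem}

By proposition~\ref{prop:noise}, every law of prevalence on this interval can therefore be approached from every initial density. So can every joint law of finitely many successive readings, at times chosen along with the control.

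Fix an admissible lockdown rate $k_-\in(0,g)$. We take $k_-=1$ under \eqref{eq:par}, and otherwise a fixed number less than $\gamma$. Put $r_-=g-k_-$. During this lockdown, a solution starting at $x=(S_0,I_0)$ with $S_0\le1$ satisfies $I(t)\le I_0e^{-r_-t}$, and $S(t)\to1$. Integrating $(\ln I)'=-r_--k_-(1-S)$ and $(1-S)'=k_-SI-\delta(1-S)$ gives
\[
Y(x):=\lim_{t\to\infty}\big(\ln I(t)+r_-t\big)=\ln I_0-\frac{k_-}{\delta}\Big(1-S_0+\int_0^\infty k_-SI\,dt\Big).
\]
The convergence is locally uniform, so $Y$ is continuous on $Q\cap\{S\le1\}$. It decreases at rate $r_-$ along lockdown solutions, and
\begin{equation}\label{eq:Y}
\ln I_0-\frac{k_-}{\delta}\Big(1-S_0+\frac{k_-I_0}{r_-}\Big)\le Y(x)\le\ln I_0-\frac{k_-}{\delta}(1-S_0).
\end{equation}

\begin{lemma}\label{lem:passage}
For every $b\in\R$, the map $x\mapsto\Xi(Y(x)+b)$ is a limit of transfer maps with $v=\eta=0$, uniformly on compact subsets of $Q\cap\{S\le1\}$.
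\end{lemma}

\begin{proof}
Lock down for time $n$, and then take $u=0$ for time $s_n=(r_-n+b)/r_+$. Consider initial states $x_n\to x$, and shift time so that the second phase is $[-s_n,0]$. On this interval,
\[
\ln I_n(t)=Y(x)+b+o(1)+r_+t-\beta\int_{-s_n}^t(1-S_n)\,ds .
\]
Thus $I_n(t)\le Ce^{r_+t}$. Since $S_n(-s_n)\to1$, the equation for $S$ gives
\[
0\le1-S_n(t)\le o(1)\,e^{-\delta(t+s_n)}+Ce^{r_+t}.
\]
Every subsequential limit is therefore an uncontrolled solution on $(-\infty,0]$ which tends to $(1,0)$ in backward time and satisfies $\ln I(t)=Y(x)+b+r_+t+O(e^{r_+t})$. The only such solution is $\Xi(Y(x)+b+r_+t)$.
\end{proof}

\begin{lemma}\label{lem:stretch}
Let $W\subset Q\cap\{S\le1\}$ be a compact arc on which $Y$ is not constant. Then some uniform limit on $W$ of transfer maps with $v=\eta=0$ has an image which contains the arc in theorem~\ref{thm:strong}.
\end{lemma}

\begin{proof}
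Put $\Phi=Y\circ\Xi$. We first find $y_1<y_2$ such that
\begin{equation}\label{eq:D}
D:=\Phi(y_1)-\Phi(y_2)>2(y_2-y_1).
\end{equation}
Under \eqref{eq:par}, we have $r_2=0.49$, $A<3.1$, $\beta A/r_2<19$ and $k_-/\delta=k_-/r_-=100$. Let $y_1$ be the first parameter with $I=10^{-4}$. From \eqref{eq:early} and \eqref{eq:peak},
\[
y_1>-9.3,\qquad y_2\le\ln\tfrac12+\tfrac{19}{2}<8.9,\qquad y_p<12 .
\]
From \eqref{eq:Y},
\[
\Phi(y_1)>-9.3-100\,(3.1+100)\,10^{-4}>-11,\qquad \Phi(y_2)<-50 .
\]
Hence $D>39$, which proves \eqref{eq:D}, and $e^{y_p-D}<e^{-27}<10^{-11}$.

For small $\delta$, let $y_1$ be the first parameter with $I=\delta$. The same estimates give $y_1\ge\ln\delta$, $y_2\le y_p\le C$, $\Phi(y_1)\ge\ln\delta-C$ and $\Phi(y_2)\le-k_-(1-S_2)/\delta$. Again \eqref{eq:D} holds, and $e^{y_p-D}\le e^{-c/\delta}$.

By lemma~\ref{lem:passage}, we can map $W$ onto an arc of the outbreak curve. Its parameter interval has some length $l>0$, and its position is ours to choose. Each further use of the lemma applies $\Phi$ to the parameters, followed by a translation of our choice.

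If $l<y_2-y_1$, cover $[y_1,y_2]$ by at most $2(y_2-y_1)/l$ intervals of length $l$. One of them has an image under $\Phi$ of length at least $lD/(2(y_2-y_1))$. By \eqref{eq:D}, finitely many such steps produce an interval of length at least $y_2-y_1$. One more step produces an interval containing $[y_p-D,y_p]$. Since $\ln I\le y$ on the outbreak curve, its image under $\Xi$ contains the required arc.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:strong}]
Choose a focus $x_*$ as in lemma~\ref{lem:hyp}, with $v=0$. Every neighborhood of $x_*$ contains a piece of a lockdown solution, and $Y$ is not constant on it. By lemma~\ref{lem:stretch}, the conclusion of lemma~\ref{lem:rigid} fails for any two distinct points of the arc in the theorem. So some loop has a multiplier of modulus greater than one, and it is a saddle by \eqref{eq:det}.

Theorem~\ref{thm:main}(b) gives a small assignable regular arc $W$ through $x_*$. Its images under rests cover a neighborhood of $x_*$, because the backward spiral from any nearby point crosses $W$ within one turn. These images all contain $x_*$, and $Y$ is not constant near $x_*$. Hence $Y$ is nonconstant on one of them. Lemmas~\ref{lem:stretch} and \ref{lem:transport} finish the proof.
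\end{proof}

\medskip\noindent{\bf Scenario 3.} Treatment capacity is limited, so the treatment rate per patient falls as prevalence rises. This removes the area contraction behind theorem~\ref{thm:no}, and the joint distribution of $(S,I)$ can be prescribed on an open set.

\begin{theorem}\label{thm:sat}
Take the parameters \eqref{eq:par}, and replace the term $\eta I$ in \eqref{eq:SIR} by $\eta I/(1+250I)$. Then a neighborhood of $x_*=(1/2,1/250)$ is assignable. In particular, every law on this neighborhood is universally reachable.
\end{theorem}

\begin{proof}
The point $x_*$ is an equilibrium for $(k,v,\eta)=(2.02,\,0.00192,\,0)$. The model is unchanged when $\eta=0$, and lemma~\ref{lem:hyp} applies. The first paragraph of the preceding proof gives a saddle at $x_*$ with $\eta=0$.

The same point is also an equilibrium for the admissible control $(k,v,\eta)=(2.27,\,0.00092,\,0.25)$. For this control, the divergence at $x_*$ is
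\[
-\frac{\delta}{S}+\frac{250\,\eta I}{(1+250I)^2}=-\frac1{50}+\frac1{16}>0 .
\]
Holding this control for any positive time gives a loop with determinant greater than one. Theorem~\ref{thm:main}(c) applies.
\end{proof}

\section{Conclusions \& Future Work}\label{sec:conclusion}

For planar systems satisfying (H1) and (H2), we have related control of entire distributions to the multipliers of individual loops. One saddle suffices to prescribe outcomes freely along an arc. An additional area-expanding loop suffices to prescribe them on an open set. For the model and parameters of \cite{PR}, the laws of prevalence which can be approached from every initial density include all laws on $[10^{-11},\Ip]$, and are all supported in $[0,\Ip]$.

These results describe what the model permits, and the controls we construct are not practical policies. We give no bound on their duration or number of switches, so the bound on total variation imposed in \cite{PR} must be allowed to grow with the accuracy. In Scenario 2 they also pass through extremely small prevalence, where a finite population would lose the infection. It remains open how the attainable accuracy depends on the horizon and on a fixed noise level. It would also be interesting to treat models with more compartments, where one may ask whether a loop which expands $d$-dimensional volume yields an assignable $d$-dimensional disc.

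\begin{thebibliography}{99}
\bibitem{AK} A. Agrachev and B. Kazandjian, \emph{Approximate controllability on the group of volume-preserving diffeomorphisms}, arXiv:2601.16939 (2026).
\bibitem{AS} A. Agrachev and A. Sarychev, \emph{Control in the spaces of ensembles of points}, SIAM J. Control Optim., 58 (2020), pp. 1579--1596.
\bibitem{An} E. Anders\'en, \emph{Volume-preserving automorphisms of $\C^n$}, Complex Variables Theory Appl., 14 (1990), pp. 223--235.
\bibitem{AB} M. Annunziato and A. Borz\`i, \emph{A Fokker-Planck control framework for multidimensional stochastic processes}, J. Comput. Appl. Math., 237 (2013), pp. 487--507.
\bibitem{Ar} V. I. Arnold, \emph{Geometrical Methods in the Theory of Ordinary Differential Equations}, 2nd ed., Springer, 1988.
\bibitem{BRR} P. G. Barrientos, J. A. Rodr\'iguez, and A. Ruiz-Herrera, \emph{Chaotic dynamics in the seasonally forced SIR epidemic model}, J. Math. Biol., 75 (2017), pp. 1655--1668.
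\bibitem{BDP} C. Bonatti, L. J. D\'iaz, and E. R. Pujals, \emph{A $C^1$-generic dichotomy for diffeomorphisms: weak forms of hyperbolicity or infinitely many sinks or sources}, Ann. of Math., 158 (2003), pp. 355--418.
\bibitem{Br} R. Brockett, \emph{Notes on the control of the Liouville equation}, in Control of Partial Differential Equations, Lecture Notes in Math. 2048, Springer, 2012, pp. 101--129.
\bibitem{GTS} S. Gonchenko, D. Turaev, and L. Shilnikov, \emph{Homoclinic tangencies of arbitrarily high orders in conservative and dissipative two-dimensional maps}, Nonlinearity, 20 (2007), pp. 241--275.
\bibitem{KW} A. Korobeinikov and G. C. Wake, \emph{Lyapunov functions and global stability for SIR, SIRS, and SIS epidemiological models}, Appl. Math. Lett., 15 (2002), pp. 955--960.
\bibitem{LLS} Q. Li, T. Lin, and Z. Shen, \emph{Deep learning via dynamical systems: an approximation perspective}, J. Eur. Math. Soc., 25 (2023), pp. 1671--1709.
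\bibitem{MW} W. Magnus and S. Winkler, \emph{Hill's Equation}, Interscience, 1966.
\bibitem{PR} C. Parkinson and S. Roy, \emph{A Fokker-Planck framework for control of epidemics}, arXiv:2601.20181 (2026).
\bibitem{PR2} C. Parkinson and S. Roy, \emph{Optimal feedback control of the Fokker-Planck equation for an SIRS epidemic model}, arXiv:2611.08708 (2026).
\bibitem{RZ} D. Ruiz-Balet and E. Zuazua, \emph{Neural ODE control for classification, approximation, and transport}, SIAM Rev., 65 (2023), pp. 735--773.
\bibitem{Sm} H. L. Smith, \emph{Subharmonic bifurcation in an S-I-R epidemic model}, J. Math. Biol., 17 (1983), pp. 163--177.
\bibitem{Tu} D. Turaev, \emph{Polynomial approximations of symplectic dynamics and richness of chaos in non-hyperbolic area-preserving maps}, Nonlinearity, 16 (2003), pp. 123--135.
\end{thebibliography}

\section*{Appendix: Proofs of Two Lemmas from Section 3}

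\begin{proof}[Proof of lemma~\ref{lem:tangency}]
We work in the coordinates in which $F_*(z)=\kappa z$. Let $W$ be the local unstable manifold of $P$. We claim that for some transfer map $\phi$, the curve $\phi(W)$ has nonzero curvature at $\phi(0)$.

Suppose not. Let $z$ be near $0$ and let $e$ be a unit vector. A suitable rest followed by a map $E_c$ sends $0$ to $z$, and sends $W$ to a curve tangent to $e$ there. By assumption, this curve has a parametrization $z+se+O(s^3)$. Its image under the flow $\psi_t$ of $F_*+B$, for $t\ge0$, also has zero curvature at $\psi_t(z)$. That is,
\[
\det\big(D\psi_t(z)e,\ D^2\psi_t(z)[e,e]\big)=0 .
\]
Differentiate at $t=0$. Since $F_*$ is linear, we obtain $\det(e,D^2B(z)[e,e])=0$ for all $e$ and all $z$ near $0$. With $B=(B^1,B^2)$, this reads
\[
\partial_{11}B^2=\partial_{22}B^1=0,\qquad \partial_{11}B^1=2\partial_{12}B^2,\qquad \partial_{22}B^2=2\partial_{12}B^1 .
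\]
Differentiating these equations shows that all third derivatives of $B$ vanish. It follows that $B(z)=b_0+Mz+(b_1\cdot z)z$ near $0$, for vectors $b_0,b_1$ and a matrix $M$. Such fields form the eight-dimensional projective Lie algebra, which also contains $F_*$. The set $Q$ is connected by (H1), so analyticity gives a contradiction with (H2). This proves the claim.

Follow $\phi$ by a rest of length $s$. The marked point $e^{\kappa s}\phi(0)$ tends to $0$ as $s\to\infty$, and the curvature there is multiplied by $e^{as}$. Then apply a map $E_c$ which sends the marked point to $0$. These maps converge in $C^2$ near $0$ to multiplication by $\theta$. For large $s$, we thus obtain a loop which maps $W$ to a curve with nonzero curvature at $0$.

Finally, there are arbitrarily long rests which make this curve tangent to the stable manifold of $P$. Along them its curvature tends to infinity in absolute value. It therefore eventually differs from the curvature of the stable manifold, and the tangency is then nondegenerate.
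\end{proof}

\begin{proof}[Proof of lemma~\ref{lem:shears}]
Let $G\subset\G$ be the group generated by the quadratic shears. Let $\mathfrak g$ be the set of polynomial vector fields $V$ for which there are an integer $p\ge1$ and a family $H_t\in G$ with
\[
H_t=\mathrm{id}+t^pV+O(t^{p+1}),
\]
where $H_t(y)$ and $H_t^{-1}(y)$ are polynomial in $(t,y)$.

Rescaling $t$ and taking inverses shows that $\mathfrak g$ is closed under real multiples. Suppose that $V,V'\in\mathfrak g$ have families $H_t,H_t'$ of orders $p,q$. Then
\[
H_{t^q}\circ H'_{t^p}=\mathrm{id}+t^{pq}(V+V')+O(t^{pq+1}),
\]
and the group commutator of $H_t$ and $H_t'$ is $\mathrm{id}\pm t^{p+q}[V,V']+O(t^{p+q+1})$. So $\mathfrak g$ is a Lie algebra.

For a linear form $\ell$, the Hamiltonian flow of $\ell^3$ consists of quadratic shears. Cubes of linear forms span the cubic forms, so $\mathfrak g$ contains the Hamiltonian fields of $y_1^3$ and $y_1^2y_2$. The Poisson bracket identity $\{y_1^j,y_1^2y_2\}=jy_1^{j+1}$ then shows that $y_1^j\partial_2\in\mathfrak g$ for all $j\ge2$.

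Let $V=\varphi(y_1)\partial_2$ be a linear combination of these fields, with family $H_t$ of order $p$. For $t=n^{-1/p}$, the map $H_t$ is an Euler step for $V$ of size $1/n$, up to an error $O(n^{-1-1/p})$ on compact sets. Its $n$th iterate therefore converges locally uniformly to the time-one map $(y_1,y_2+\varphi(y_1))$. Together with lemma~\ref{lem:affine}, this gives such shears for every polynomial $\varphi$. The Weierstrass approximation theorem extends the conclusion to continuous $\varphi$, and conjugation by rotations gives shears in every direction.
\end{proof}

\end{document}
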